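# Approximating Stall Time in Parallel Disk Systems Using Fewer Extra Cache Locations than Disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much extra cache is needed to approximate the stall time in integrated prefetching and caching with $D$ disks, $n$ requests and an initially empty cache. Known algorithms use at least $D-1$ extra locations. For every integer $z\ge0$ we give a polynomial-time $(2+\frac{D+1}{z+1})$-approximation with at most $z+\sqrt{D\ln 2n}$ extra locations. Our lower bounds assume P $\ne$ NP and a fetch time that is part of the input. For $121\le D\le n^{1/100}$, even a $\sqrt n$-approximation needs $\Omega(\min\{D,\sqrt{D\log n}\})$ extra locations, which is tight up to a constant factor. Moreover, $D^{1-\varepsilon}$ extra locations do not permit a constant approximation factor, even if $n\le D^5$.

## 1 Introduction

A processor that reads its data from disks can hide their latency by keeping blocks in a cache and by loading blocks ahead of time. Both techniques consume the same memory. With many disks the competition becomes sharper, since every disk that is at work ties up a cache location. The known approximation algorithms for the stall time ease this competition by enlarging the cache by about one or two locations per disk. This paper examines how much of the enlargement is necessary.

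We use the model of integrated prefetching and caching (IPC) due to Cao et al. [7] and Kimbrel and Karlin [13]. A sequence $\sigma(1),\dots,\sigma(n)$ of requests to blocks is given, and every block resides on one of $D$ disks. Serving a request takes one time unit and requires the block to be in the cache, which has $k\ge1$ locations. A fetch takes $F$ time units and holds a location from its start. Each disk performs one fetch at a time, and evictions are free. As in [3], the cache is initially empty. The *stall time* is the number of time units in which the processor waits, and $\mathrm{OPT}_k$ is its minimum. A *$\rho$-approximation with $h$ extra locations* is a schedule that uses at most $k+h$ locations and has stall time at most $\rho\cdot\mathrm{OPT}_k$. Since $\mathrm{OPT}_k\ge F$, fetching on demand is an $n$-approximation without extra locations.

Albers, Garg and Leonardi [2] solved the single disk problem in polynomial time and gave a $D$-approximation with $D-1$ extra locations. Albers and Witt [3] formulated IPC as a multicommodity flow problem. They also presented a $2D/z$-approximation, again with $D-1$ extra locations, whose running time is exponential in $z$. Albers and Büttner [1] reached stall time $\mathrm{OPT}_k$ with $2(D-1)$ extra locations. Dürr and Hurand [11] reduced the single disk problem to an ordinary min-cost flow. On the negative side, Ambühl and Weber [5] proved that minimizing stall time on parallel disks is APX-hard. We know of no earlier nontrivial guarantee on the stall time with $o(D)$ extra locations, and of no lower bound on the number of extra locations needed for such a guarantee.

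In the network of Albers and Witt, the cache is a path of capacity $k$ that the commodities share, so extra locations are an overload of this path. When a multicommodity flow is rounded at random, errors tend to cancel [15]. This suggests an overload nearer to $\sqrt D$ than to $D$. We therefore ask whether the approximation factor, which [3] trades against running time, can be traded against cache, and where this trade ends.

In Sec. 3 we show that the trade is possible. We obtain the factor $2+\frac{D+1}{z+1}$ with $z+\sqrt{D\ln 2n}$ extra locations, in time polynomial in all parameters. Thus, if $n$ is polynomial in $D$, then $O(\sqrt{D\log D})$ extra locations give the factor $O(\sqrt{D/\log D})$, and any fixed fraction of $D$ gives a constant factor for large $D$. The obstacle is that independently rounded disks need their stall time at different moments. We let up to $z$ disks fall behind and prove that none falls behind by more than one fetch.

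In Sec. 4 we show where the trade ends, assuming P $\ne$ NP and taking $F$ as part of the input. For $121\le D\le n^{\varepsilon/50}$, no $n^{1-\varepsilon}$-approximation can be computed in polynomial time with $\frac1{6000}\min\{D,\sqrt{\varepsilon D\log n}\}$ extra locations. Together with Sec. 3 and [2], this shows that for $121\le D\le n^{1/100}$ the number of extra locations needed for an $O(D)$-approximation is
$$\Theta\bigl(\min\{D,\sqrt{D\log n}\}\bigr).$$
In particular, a bound on the extra cache that depends on $D$ alone must be linear, as it is in [1–3]. Finally we prove that $D^{1-\varepsilon}$ extra locations do not permit a constant or polylogarithmic factor, even if $n\le D^5$. We have not optimized constants, and $\log$ denotes the binary logarithm.

## 2 Describing Schedules by Timetables

Following Dürr and Hurand [11], we first decide when fetches take place and choose the blocks afterwards. We need a version of their interval condition that gives the number of locations held by each disk at each moment.

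Time units are numbered $0,1,2,\dots$. A fetch started in unit $u$ occupies its disk in units $u,\dots,u+F-1$, and its block can be served from unit $u+F$ on. We allow evictions at any time. This changes nothing, because an eviction can be postponed until the location is needed.

**Definition 1.** A *timetable* consists of service units $0\le\tau_1<\dots<\tau_n$ and, for each disk $d$, a set $U_d$ of units, called *slots*, any two of which differ by at least $F$. Its stall time is $\tau_n-n+1$. Put $\tau_0=-1$. For $0\le i\le j\le n$, let $r_d(i,j)$ be the number of distinct blocks of disk $d$ among the requests $\sigma(h)$ with $\max\{i,1\}\le h\le j$. Let
$$f_d(i,j)=|\{u\in U_d:\tau_i<u\le\tau_j-F\}|,\qquad L_d(i)=\max_{i\le j\le n}\bigl(r_d(i,j)-f_d(i,j)\bigr).$$
We call $L_d(i)\ge 0$ the *load* of disk $d$ at $i$. The timetable *fits* into $K$ locations if $L_d(0)=0$ for all $d$ and $\sum_dL_d(i)\le K$ for all $i$.

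**Lemma 2.** *The service units and fetch starts of a schedule with $K$ locations form a timetable that fits into $K$ locations. Conversely, a timetable that fits into $K$ locations can be turned in polynomial time into a schedule with $K$ locations and the same stall time.*

*Proof.* In a schedule, every block counted by $r_d(i,j)$ either holds a location in unit $\tau_i$ or arrives by a fetch counted by $f_d(i,j)$. This proves the first statement.

For the converse, fix $d$ and consider only requests to this disk. Let $p_j$ be the previous request to the block $\sigma(j)$, with $p_j=-1$ if there is none. Request $j$ is *eligible* for slot $u$ if $u+F\le\tau_j$ and either $p_j=-1$ or $\tau_{p_j}<u$. Scan the slots in decreasing order. Give each slot to an eligible request that has no slot yet, choosing one with the smallest $p_j$. If there is no such request, drop the slot.

If $j$ receives $u$, its block is evicted right after request $p_j$, if that exists, and is fetched at $u$. Otherwise the block stays in cache from $p_j$ to $j$. Every block is evicted after its last request.

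Fix $i\ge0$ and let $X=\{j>i:p_j<i\}$. Let $u^*$ be the smallest slot after $\tau_i$ that is not given to a member of $X$, or $\infty$ if there is none. Let $j^*\ge i$ be the largest index in $\{0,\dots,n\}$ with $\tau_{j^*}<u^*+F$.

A member $j>j^*$ of $X$ is eligible for $u^*$ and has priority over all eligible requests outside $X$. Hence it received a slot larger than $u^*$. The slots counted by $f_d(i,j^*)$ are smaller than $u^*$, so they were all given to members $j\le j^*$ of $X$. Consequently, at most
$$|\{j\in X:j\le j^*\}|-f_d(i,j^*)$$
members of $X$ lack a slot after $\tau_i$. If we add $1$ in case $i\ge1$ and $\sigma(i)$ resides on $d$, this number becomes $r_d(i,j^*)-f_d(i,j^*)\le L_d(i)$.

For $i=0$ it follows that every first request has a slot, so the schedule is well defined. For $i\ge1$ it follows that disk $d$ holds at most $L_d(i)$ locations in unit $\tau_i$. Evictions occur only right after service units, so a stall unit needs no more locations than the next service unit. □

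## 3 Reducing the Extra Cache

We ignore disks without requested blocks, so that $D\le n$. The algorithm solves a linear program, rounds each disk separately, and merges the results into one timetable.

### 3.1 The Linear Program

For $0\le i\le n$, the variables $S_d(i)$ and $C_d(i)$ count the fetches of disk $d$ that have been started and completed, respectively, when request $i$ is served. The variable $y_d(i)$ counts the locations held by $d$ at that moment, and $t_i$ represents $\tau_i$. We minimize $t_n-n+1$ subject to the following constraints, for all disks and all admissible indices.

$$S_d(0)=C_d(0)=0,\qquad S_d(n)=C_d(n)\le n,\qquad S_d,\ C_d\text{ nondecreasing}\tag{1}$$
$$C_d(i)\le S_d(i)\le C_d(i)+1,\qquad S_d(i)\le C_d(\min\{i+F,n\})\tag{2}$$
$$r_d(i,j)-C_d(j)+S_d(i)\le y_d(i)\quad(i\le j),\qquad y_d(0)=0,\qquad \sum_dy_d(i)\le k\tag{3}$$
$$t_0=-1,\qquad t_{i+1}\ge t_i+1,\qquad F\bigl(C_d(j)-S_d(i)\bigr)\le t_j-t_i-1\quad(i<j)\tag{4}$$
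$$P_d:=F\,C_d(n)-\sum_{i}\bigl(S_d(i)-C_d(i)\bigr)\le t_n-n+1\tag{5}$$

The counting variables, constraints (1)–(3) and the expression $P_d$ are adapted from the single disk program in [11]. The stall time is bounded from below in two ways. Constraint (4) will limit how far a disk can fall behind, and (5) will limit for how long.

**Lemma 3.** *The optimal value $\Lambda$ satisfies $F\le\Lambda\le\mathrm{OPT}_k$.*

*Proof.* For the disk of $\sigma(1)$, constraint (3) gives $C_d(1)\ge1$. Then (4) gives $t_1\ge F$ and hence $\Lambda\ge F$.

Take an optimal schedule in which only absent blocks are fetched and every fetched block is served before it is evicted. Put $t_i=\tau_i$. Let $S_d(i)$ count the fetch starts $u\le\tau_i$, let $C_d(i)$ count those with $u+F\le\tau_i$, and let $y_d(i)$ have its intended meaning. Then (1), (2) and (4) hold. So does (5), because $P_d$ is the number of stall units in which disk $d$ works.

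If $C_d(j)-S_d(i)=f_d(i,j)$, then (3) follows as in Lemma 2. Otherwise $C_d(j)-S_d(i)=-1$, and one fetch is in progress throughout the units $\tau_i,\dots,\tau_j$. In that case all $r_d(i,j)$ requested blocks are present in unit $\tau_i$, and the block being fetched holds a further location. Again (3) holds. □

### 3.2 Rounding the Disks Independently

As in [2, 3], we regard the fractional solution for one disk as a convex combination of integral ones. Choose $\theta_1,\dots,\theta_D\in[0,1)$ independently and uniformly, and put
$$\hat S_d(i)=\lfloor S_d(i)+\theta_d\rfloor,\qquad \hat C_d(i)=\lfloor C_d(i)+\theta_d\rfloor .$$
These integers satisfy (1) and (2). Let $\hat P_d$ be the expression in (5) for the rounded values, and let
$$\hat y_d(i)=\max_{j\ge i}\bigl(r_d(i,j)-\hat C_d(j)+\hat S_d(i)\bigr).$$

Disk $d$ now has *planned fetches* $q=1,\dots,\hat C_d(n)$. Fetch $q$ is meant to overlap the requests in $I_q=\{i:\hat C_d(i)<q\le\hat S_d(i)\}$. By (1) and (2), the sets $I_q$ of one disk are disjoint intervals, possibly empty, with at most $F$ elements each. We call $\delta_q=F-|I_q|\ge0$ the *deficit* of $q$. The deficits of disk $d$ add up to $\hat P_d$.

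**Lemma 4.** *Let $\lambda=\sqrt{D\ln2n}$. In polynomial time one can find $\theta_1,\dots,\theta_D$ such that $\hat y_d(0)\le0$ for all $d$, $\sum_d\hat y_d(i)\le k+\lambda$ for all $i$, and $\sum_d\hat P_d\le(D+1)\Lambda$.*

*Proof.* With $g=\min_{j\ge i}(C_d(j)-r_d(i,j))$ we have
$$\hat y_d(i)=\lfloor S_d(i)+\theta_d\rfloor-\lfloor g+\theta_d\rfloor .$$
Thus $\hat y_d(i)$ is $S_d(i)-g$ rounded up or down, and its mean is $S_d(i)-g\le y_d(i)$. In particular, $\hat y_d(0)\le0$ always holds. Also $\mathbb E[\hat P_d]=P_d\le\Lambda$.

Put $\beta=4\lambda/D$ and
$$\Phi=\frac{\sum_d\hat P_d}{D\Lambda}+2\sum_{i=1}^n\exp\Bigl(\beta\Bigl(\sum_d\hat y_d(i)-k-\lambda\Bigr)\Bigr).$$
A random variable $Y$ with values in an interval of length $1$ satisfies $\mathbb E[e^{\beta(Y-\mathbb E Y)}]\le e^{\beta^2/8}$ [12]. By independence, each exponential in $\Phi$ has mean at most $\exp(\beta^2D/8-\beta\lambda)=(2n)^{-2}$. Hence $\mathbb E[\Phi]\le1+1/(2n)$.

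We apply the method of conditional expectations [14]. Each disk has at most $2n+1$ different roundings, and the conditional expectations are sums of products of single disk terms. Evaluating them with polynomially many bits, we find an outcome with $\Phi<1+1/n\le2$. All terms of $\Phi$ are nonnegative. So every exponential is less than $1$, and $\sum_d\hat P_d\le(1+1/n)D\Lambda\le(D+1)\Lambda$. □

### 3.3 Achieving the Trade-off

Fix an integer $z\ge0$. We build the timetable backwards in time, a device used by Kimbrel and Karlin [13]. We first place request $n$ and then fill one unit after another from right to left.

Suppose that requests $i+1,\dots,n$ have been placed, where $i\ge0$. We then call $i$ *pending*. A planned fetch $q$ of disk $d$ is

- *available* if $q>\hat C_d(i)$,
- *finished* if it has received $F$ units to the right of the current unit,
- *overdue* if $q>\hat S_d(i)$ and it is not finished.

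In the current unit, each disk works on its available unfinished fetch with the largest number, if it has one. Fetches become available in decreasing order, so none is interrupted. The current unit becomes a stall unit if one of the following rules applies.

(A) Fewer than $\lfloor t_{i+1}\rfloor-\lfloor t_i\rfloor-1$ stall units have been placed since request $i+1$.

(B) Rule (A) does not apply, $i\ge1$, and more than $z$ disks have an overdue fetch.

(C) Rule (A) does not apply, $i=0$, and some disk has an overdue fetch.

Otherwise the current unit becomes $\tau_i$. Once $\tau_0$ is placed, all fetches are finished, and we shift time so that $\tau_0=-1$.

A *run* of a disk is a maximal sequence of consecutive units in which it works. The rightmost unit of a run is $\tau_j-1$ for some $j$, and at that point all fetches $q>\hat C_d(j)$ are finished. The run then processes the fetches $\hat C_d(j),\hat C_d(j)-1,\dots$ in this order. We say that the run *begins at $j$*.

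**Lemma 5.** *Whenever rule (A) does not apply, each disk has at most one overdue fetch.*

*Proof.* Let $u$ be the current unit, let $i$ be pending, and suppose that disk $d$ has an overdue fetch. Then $u$ lies in a run that begins at some $j>i$. Put $h=\hat C_d(j)-\hat S_d(i)-1$. We have $h\le C_d(j)-S_d(i)$, so (4) gives $Fh+1\le t_j-t_i$. Since $Fh+1$ is an integer, rule (A) yields
$$Fh+1\le\lfloor t_j\rfloor-\lfloor t_i\rfloor\le\tau_j-u .$$
Thus the run has at least $Fh$ units to the right of $u$. Of the $h+1$ fetches with $\hat S_d(i)<q\le\hat C_d(j)$, at least $h$ are therefore finished. □

**Lemma 6.** *Disk $d$ has an overdue fetch in at most $\hat P_d$ stall units.*

*Proof.* Consider a run that begins at $j$ and contains such a stall unit. Let $u$ be the leftmost one, and let $i$ be pending at $u$. The units $u,\dots,\tau_j-1$ consist of $j-i-1$ service units and some number $s$ of stall units. Since a fetch is still overdue at $u$, all these units are spent on fetches in
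$$Q=\{q:\hat S_d(i)<q\le\hat C_d(j)\}.$$
The sets $I_q$, $q\in Q$, are disjoint subsets of $\{i+1,\dots,j-1\}$. Therefore
$$j-i-1+s\le F|Q|=\sum_{q\in Q}(|I_q|+\delta_q)\le j-i-1+\sum_{q\in Q}\delta_q .$$
All fetches in $Q$ are processed in this run. Summing over the runs proves the lemma. □

We can now bound the stall time. Rule (A) produces $\lfloor t_n\rfloor-n+1\le\Lambda$ stall units. By Lemmas 4 and 6, rule (B) produces at most $(D+1)\Lambda/(z+1)$. By Lemma 5, rule (C) produces at most $F\le\Lambda$.

Next we bound the loads. Let $o_d(i)\in\{0,1\}$ be the number of overdue fetches of disk $d$ in unit $\tau_i$. A fetch with $\hat S_d(i)<q\le\hat C_d(j)$ that is not overdue in this unit lies strictly between $\tau_i$ and $\tau_j$. Hence
$$f_d(i,j)\ge\hat C_d(j)-\hat S_d(i)-o_d(i),\qquad\text{so}\qquad L_d(i)\le\hat y_d(i)+o_d(i).$$
The rules ensure $o_d(0)=0$ and $\sum_do_d(i)\le z$. By Lemma 4 the timetable fits into $k+z+\lfloor\lambda\rfloor$ locations, and Lemma 2 turns it into a schedule.

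The construction has to act only when a request is placed, a fetch is finished, or rule (A) ceases to apply. There are $O(Dn)$ such events. We have proved the following theorem.

**Theorem 7.** *There is a deterministic polynomial-time algorithm that, given an instance of IPC with an initially empty cache and an integer $z\ge0$, computes a $\bigl(2+\frac{D+1}{z+1}\bigr)$-approximation with at most $z+\sqrt{D\ln2n}$ extra locations.*

## 4 Bounding the Extra Cache from Below

We first show that request sequences can express systems of inequalities, with extra locations acting as an additive tolerance. We then construct systems that remain hard under a large tolerance. We write $[m]=\{1,\dots,m\}$.

### 4.1 Encoding Inequalities by Request Sequences

**Definition 8.** A *test system* has $E$ *tracks*, $M$ *positions*, *shifts* $\ell_1,\dots,\ell_E\in[M-1]$, and variables $x_{d,p}\in\{0,1\}$ for $d\in[E]$, $p\in[M]$. It also has a list of $J\ge1$ *tests*, repetitions allowed. A test is a triple $(p,A,b)$ with $A\subseteq[E]$, $b\in\{0,\dots,2E\}$ and $p+\ell_d\le M$ for all $d$. It stands for the inequality
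$$\sum_{d\in A}x_{d,p}+\sum_{d=1}^E\bigl(1-x_{d,p+\ell_d}\bigr)\le b.\tag{6}$$
For an integer $z\ge0$, let $v_z$ be the minimum, over all assignments, of the number of tests whose left side exceeds $b+z$.

Given a test system, put
$$G=3E,\qquad K=2J+1,\qquad F=6GMK,\qquad \Pi=F+5G,\qquad n_0=MK\Pi=O(EM^2J^2).$$
For any $R\ge1$ and $n\ge(R+1)n_0$ we construct an instance with $n$ requests, fetch time $F$ and cache size
$$k=1+4E+\sum_d\ell_d .$$
It has $5E+1$ disks: a *main disk* for each track, $4E$ *ballast disks*, and a disk holding a single *filler* block.

There are *periods* $q=1,\dots,RMK$. Period $q$ has the *anchor* $\alpha_q=q\Pi$, and *offset* $o$ of this period means index $\alpha_q+o$ of the request sequence. The periods are grouped into *steps* of $K$ consecutive periods, and the steps into $R$ *rounds* of $M$ consecutive steps. If the $j$-th test is $(p,A,b)$, then in every round the $2j$-th period of the $p$-th step *carries* this test.

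The last period of each step is *special*. A period is *loose* for main disk $d$ if it is special or carries a test with $d\notin A$. Otherwise it is *tight* for $d$. Every step has at least $J$ periods that are tight for all main disks.

A block is *fresh* if it is requested only once. Besides fresh blocks, main disk $d$ holds $\ell_d$ pairs of *cyclic* blocks. The requests are as follows.

- In a non-special period, a fresh block of main disk $d$ is requested. Its offset is $F-G-d$ if the period is tight for $d$, and $F+2G+d$ if it is loose.
- In a special period, one pair of cyclic blocks of main disk $d$ is requested, at offsets $F+2G+d$ and $F+2G+E+d$. Successive special periods use the $\ell_d$ pairs in cyclic order.
- A period carrying $(p,A,b)$ has two *waves* of requests to fresh blocks. The first wave requests a block of ballast disk $e$ at offset $e$, for $e\in[2E]$. The second wave requests a block of ballast disk $2E+e$ at offset $F-G-E-e$, for $e\in[2E-b]$.
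- All other requests are to the filler.

The offsets listed for a period are distinct and lie strictly between $0$ and $F+3G$.

The idea is that a main disk has time for one fetch per period, and represents a bit by starting this fetch just before or just after the anchor. An early start costs a location at that anchor. Through the cyclic blocks, early starts save a location $\ell_d$ steps before. The two waves overlap only near an anchor, where they leave just enough room for (6).

If $s$ of the periods $q,\dots,q'$ are special, the number of distinct blocks of main disk $d$ requested in these periods is
$$(q'-q+1)-s+2\min\{s,\ell_d\}=(q'-q+1)+\ell_d-|s-\ell_d|.\tag{7}$$

**Lemma 9.** $\mathrm{OPT}_k\le n_0+3GRv_0$.

*Proof.* Take an assignment $x$ that violates $v_0$ tests. We give a timetable that fits into $k$ locations. It begins with $(M+1)F\le n_0$ stall units, during which each main disk and the filler disk get the $M+1$ slots $0,F,\dots,MF$. A slot *at index $a$* means the slot $\tau_a$. Whatever stall units we insert, it is counted by $f_d(i,j)$ if $i<a\le j-F$.

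Main disk $d$ gets one slot in each period. In step $p$ of any round, this slot is *early*, at offset $-2G$, if the period is tight for $d$ and $x_{d,p}=1$. Otherwise it is *late*, at offset $2G$.

Each request of a wave gets a slot $F$ indices before it, with one exception. If the test is violated, all slots of the second wave are at offset $G$, and $3G$ stall units follow the request at that offset. These slots are in time, because the second wave has offsets at least $F-2G$. Slots of one disk are at least $F$ apart, and the stall time is as claimed.

The filler disk has load at most $1$. A ballast disk has load at most $1$ from the index of a slot to the index of its request, and load $0$ elsewhere. Periods carrying tests are at least two apart, so waves of different periods never have positive load at the same index. The two waves of one period do so only if the test is satisfied, and only at offsets between $-2G$ and $2E$. Call the indices at these offsets of a satisfied test *critical*.

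Consider a main disk $d$ and a window $(i,j)$ whose first and last requests to $d$ belong to periods $q$ and $q'$. The slots of periods $q+1,\dots,q'-1$ are counted by $f_d(i,j)$. By (7) we get $L_d(i)\le\ell_d+2\le M+1$. This bound does not use the initial slots, which therefore make all loads at $i=0$ vanish. At a non-critical index the total load is at most $1+2E+\sum_d(\ell_d+2)=k$.

Now let $i$ be a critical index of a period $q$ carrying $(p,A,b)$. Consider a window from $i$ whose last request to $d$ belongs to period $q'\ge q$. The slots of periods $q,\dots,q'$ are all counted, with two possible exceptions.

The first exception is the slot of $q$ if it is early, that is, if $d\in A$ and $x_{d,p}=1$. The second is the slot of $q'$ if it is late and $q'$ is tight. If $s\ne\ell_d$, the last term of (7) makes up for the second exception. If $s=\ell_d$ and $q'$ is tight, then $q'$ lies in step $p+\ell_d$ of the same round, so its slot is late only if $x_{d,p+\ell_d}=0$.

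Hence $L_d(i)-\ell_d$ is at most the contribution of track $d$ to the left side of (6). As the test is satisfied, the total load is at most $1+(4E-b)+\sum_d\ell_d+b=k$. Lemma 2 completes the proof. □

**Lemma 10.** *For every integer $z\ge0$ we have $\mathrm{OPT}_{k+z}\ge GRv_z$.*

*Proof.* Consider a schedule with $k+z$ locations and write $T_q=\tau_{\alpha_q}$. The stall time of period $q$ is $T_{q+1}-T_q-\Pi$. Call the period *calm* if this is less than $G$. Suppose that the periods of some round have total stall time less than $Gv_z$. Then fewer than $v_z\le J$ of them are not calm. From now on we consider only this round.

For a main disk $d$ put $e_d(q)=q-|\{u\in U_d:u\le T_q\}|$. For periods $q<q'$ we have
$$T_{q'}-T_q\le(q'-q)F+5GMK+GJ\le(q'-q+1)F .$$
So at most $q'-q+1$ fetches of $d$ start in $(T_q,T_{q'}]$, which means that $e_d(q')\ge e_d(q)-1$. Let $e_d^*(q)$ be the maximum of $e_d$ over the periods of the round up to and including $q$. Then $e_d^*$ is nondecreasing, and
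$$\eta_d(q):=e_d^*(q)-e_d(q)\in\{0,1\}.$$
Define $x_{d,p}$ as the minimum of $\eta_d(q)$ over the calm periods of step $p$ that are tight for $d$. Such periods exist, since at least $J$ periods of the step are tight.

Let a calm period $q$ carry the test $(p,A,b)$. For a main disk $d$, let $q'$ be a period attaining the minimum that defines $x_{d,p+\ell_d}$, and let $j$ be the request to $d$ in $q'$. Since $q'$ is calm and tight, we have $\tau_j\le T_{q'}+F$, and hence
$$f_d(\alpha_q,j)\le q'-q-e_d(q')+e_d(q).$$
By (7), $r_d(\alpha_q,j)=q'-q+1+\ell_d$. It follows that
$$L_d(\alpha_q)\ge\ell_d+1+e_d(q')-e_d(q)\ge\ell_d+(1-x_{d,p+\ell_d})+\eta_d(q).$$
Here $\eta_d(q)\ge0$ for all $d$, and $\eta_d(q)\ge x_{d,p}$ for $d\in A$.

Since $q$ is calm, each of the $4E-b$ requests of its waves is served by unit $T_q+F$. Its disk therefore has load at least $1$ at $\alpha_q$. So has the filler disk. The loads add up to at most $k+z$, and thus the left side of (6) is at most $b+z$.

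This holds for every test carried by a calm period, so fewer than $v_z$ tests have a left side exceeding $b+z$. This contradicts the definition of $v_z$. □

### 4.2 Establishing the Threshold

We will represent a truth value by $m$ bits and must force most of them to agree. Charikar, Newman and Nikolov [9] used set systems of high discrepancy for this purpose in their hardness proof for discrepancy minimization. We need an explicit family whose discrepancy grows with the square root of the logarithm of its size. It is built from standard tools, namely 4-wise independence [4] and the fourth moment method [6].

**Lemma 11.** *Let $m$ be even and let $w$ be an integer with $1\le w\le m/2$. In time polynomial in $m$ and $2^w$ one can construct a family $\mathcal A$ of $O(2^wm^3)$ subsets of $[m]$, each of size $m/2$, with the following property. For every $X\subseteq[m]$ with $m/4\le|X|\le3m/4$, some $A\in\mathcal A$ satisfies $|X\cap A|>|X|/2+\sqrt{mw}/20$.*

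*Proof.* Partition the pairs of elements of $[m]$ into $m-1$ perfect matchings. Divide each matching into $w$ classes of at most $m/w$ pairs. Given a matching, a vector $\xi\in\{\pm1\}^{m/2}$ selects one element from each pair and thus defines a set of size $m/2$. Take a sample space of $O(m^2)$ vectors whose coordinates are uniform and 4-wise independent [4]. The family $\mathcal A$ consists of the sets obtained from all matchings, all these vectors, and all $2^w$ ways of negating the vector on entire classes.

The set $X$ splits at least $3m^2/16$ pairs, so it splits at least $3m/16$ pairs of some matching. For the set $A$ defined by this matching and a vector $\xi$,
$$|X\cap A|-|X|/2=\tfrac12\sum_ea_e\xi_e ,$$
where $a_e=\pm1$ for split pairs and $a_e=0$ otherwise.

Let $Y$ be the part of $\sum_ea_e\xi_e$ that belongs to a class with $h\ge1$ split pairs. Over the sample space, $\mathbb E[Y^2]=h$ and $\mathbb E[Y^4]\le3h^2$. Hölder's inequality gives
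$$\mathbb E|Y|\ge\frac{\mathbb E[Y^2]^{3/2}}{\mathbb E[Y^4]^{1/2}}\ge\sqrt{h/3}\ge h\sqrt{w/(3m)} .$$
Hence, for some vector, the values $|Y|$ of the classes add up to at least $\frac{\sqrt3}{16}\sqrt{mw}$. We negate this vector on the classes with $Y<0$. The claim follows because $\sqrt3/32>1/20$. □

**Lemma 12.** *Let $m$ and $w$ be as in Lemma 11, and let $\varphi$ be a CNF formula with $N\ge2$ variables and $N$ clauses, none of which contains a variable twice. In time polynomial in $N$, $m$ and $2^w$ one can construct a test system with $E\le12m$, $M=O(N^2)$ and $J=O(N^22^wm^3)$ such that the following holds. If $\varphi$ is satisfiable, then $v_0=0$. Otherwise $v_z\ge1$ for all $z\le\sqrt{mw}/30$.*

*Proof.* We first replace $\varphi$ by a formula $\psi$ with a regular layout. For clause $i$ and variable $j$ put $e=(i-1)N+j$. We introduce a copy $u_e$ of variable $j$, and a variable $s_e$ asserting that one of the first $j$ variables satisfies clause $i$. At the positions $5e+1,\dots,5e+5$ we put the clauses
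$$\neg u_e\vee u_{e+N},\qquad u_e\vee\neg u_{e+N},\qquad \neg s_e\vee s_{e-1}\vee\kappa_e,\qquad u_e\vee\neg u_e,\qquad s_e\vee\neg s_e .$$
The first two are omitted if $i=N$. In the third, $\kappa_e$ is $u_e$ or $\neg u_e$ according to the sign of variable $j$ in clause $i$, and is omitted if the variable does not occur there. Further, $s_{e-1}$ is omitted if $j=1$, and $\neg s_e$ is omitted if $j=N$. The last two clauses are called the *tautologies* of $u_e$ and $s_e$.

The first two kinds of clauses make the copies of a variable agree. For fixed $i$, the clauses of the third kind can be satisfied exactly if one of their literals $\kappa_e$ is true. Thus $\psi$ is satisfiable if and only if $\varphi$ is.

We put $u_e$ at position $5(N^2+e)+1$ and $s_e$ at position $5(N^2+e)+2$, after all clauses. The *type* of an occurrence of a variable in $\psi$ consists of its sign and the distance from the clause to the variable. The five clauses have eleven literals, whose distances do not depend on $e$, and only the sign of $\kappa_e$ varies. So there are at most 12 types.

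Each type gets $m$ tracks whose shift is its distance, and we take $M=O(N^2)$ large enough. The *group* of an occurrence consists of the $m$ variables $x_{d,p}$ where $d$ is a track of its type and $p$ is the position of its variable. Different occurrences have disjoint groups. There are three kinds of tests.

1. For a clause at position $p$ with $g$ literals, take $(p,\emptyset,(g-1)m)$.
2. For two occurrences with opposite signs of the variable at position $p$, take $(p,A,m)$, where $A$ consists of their $2m$ tracks.
3. For the variable at position $p$, consider the two occurrences in its tautology and identify the tracks of each with $[m]$. Take all tests $(p,A\cup B,m/2)$ where $A\in\mathcal A$ is a set of tracks of the positive occurrence, and $B$ is the first or the second half of the tracks of the negative occurrence.

Each variable has $O(1)$ occurrences, so $J$ is as claimed.

Suppose that $\psi$ has a satisfying assignment. Set the groups of false occurrences to $0$ and all other $x_{d,p}$ to $1$. The second sum in (6) then counts the zeros in the groups of the clause at $p$, and it vanishes if $p$ is the position of a variable. All tests hold.

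Conversely, suppose that some $x$ exceeds no test by more than $z\le\sqrt{mw}/30$. Let the *weight* of an occurrence be the number of ones in its group. By the first kind of test, the weights in each clause add up to at least $m-z$. By the second kind, two opposite occurrences of a variable have total weight at most $m+z$.

Let $X,Y\subseteq[m]$ be the sets of ones of the positive and the negative occurrence in a tautology. If $m/4\le|X|\le3m/4$, then by Lemma 11 some test of the third kind has a left side greater than
$$\frac{|X|+|Y|}2+\frac{\sqrt{mw}}{20}\ge\frac{m-z}2+\frac{3z}2=\frac m2+z,$$
which is impossible. If $|X|>3m/4$, we make the variable true. If $|X|<m/4$, then $|Y|>3m/4-z$, and we make it false. In both cases every false occurrence of the variable has weight less than $m/4+2z$.

A clause with only false literals would have total weight less than $3m/4+6z$. This is at most $m-z$, because $z\le m/28$. Hence every clause of $\psi$ is satisfied. □

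**Theorem 13.** *Let $0<\varepsilon<1$, and let $D=D(n)$ be computable in time polynomial in $n$, with $121\le D\le n^{\varepsilon/50}$ for all large $n$. Consider the instances of IPC with $n$ requests and $D(n)$ disks, where $F$ and $k$ are part of the input. Unless P $=$ NP, no polynomial-time algorithm computes on all these instances an $n^{1-\varepsilon}$-approximation with at most*
$$\tfrac1{6000}\min\bigl\{D,\sqrt{\varepsilon D\log n}\bigr\}$$
*extra locations. In particular, this holds for every fixed $D\ge121$ and $D/6000$ extra locations.*

*Proof.* We reduce from satisfiability. By padding, the formula $\varphi$ has the form required in Lemma 12, with $N$ large. Put
$$n=N^{\lceil100/\varepsilon\rceil},\qquad m=2\Bigl\lfloor\frac{D-1}{120}\Bigr\rfloor,\qquad w=\min\Bigl\{\frac m2,\Bigl\lfloor\frac{\log n}{\lceil20/\varepsilon\rceil}\Bigr\rfloor\Bigr\}.$$
Then $60m+1\le D$ and $m\ge D/121$, and $w\ge\min\{m/2,\frac{\varepsilon}{40}\log n\}$. So the number of extra locations in the theorem is at most $\sqrt{mw}/30$.

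We apply the construction of Sec. 4.1 to the system of Lemma 12, adding unused disks to reach $D$. For large $N$,
$$n_0=O(N^8m^74^w)=O(n^{0.08\varepsilon+0.14\varepsilon+0.1\varepsilon}),\qquad\text{so}\qquad n_0\le n^{\varepsilon/3}.$$
We choose $R=\lfloor n/n_0\rfloor-1$. The instance is constructed in time polynomial in $N$.

If $\varphi$ is satisfiable, Lemma 9 shows that the algorithm returns stall time at most $n^{1-\varepsilon}n_0\le n^{1-2\varepsilon/3}$. Otherwise Lemma 10 shows that its stall time is at least $R\ge n^{1-\varepsilon/3}-2$. For large $N$ the second value exceeds the first, so the algorithm decides satisfiability. □

The threshold stated in the introduction follows with $\varepsilon=1/2$. The matching upper bounds are Theorem 7 with $z=0$ and the algorithm of [2].

### 4.3 Excluding Constant Factors

Above the threshold, the factor in Theorem 7 still grows with $D/z$. We show that it cannot be replaced by a constant.

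In *red-blue set cover* we are given sets of red and blue elements. We must choose sets that cover all blue elements and as few red elements as possible. For every fixed $\gamma>0$, it is NP-hard to approximate the optimum within $2^{\log^{1-\gamma}N}$ on instances with at most $N$ sets and $N$ elements [8, 10].

**Theorem 14.** *Let $0<\varepsilon,\gamma<1$, and let $D$, $F$ and $k$ be part of the input. Unless P $=$ NP, no polynomial-time algorithm computes a $2^{\log^{1-\gamma}D}$-approximation with at most $D^{1-\varepsilon}$ extra locations, even on instances with $n\le D^5$.*

*Proof.* Take a feasible instance of red-blue set cover with optimum $v$. We may assume that $v\ge1$, since $v=0$ is easy to detect. After adding empty sets, it has exactly $N$ sets and at most $N$ elements, with $N$ large. Put
$$m=N^{\lceil9/\varepsilon\rceil},\qquad E=2Nm,\qquad D=5E+1,\qquad z=\lfloor D^{1-\varepsilon}\rfloor .$$
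Then $z\le11Nm^{1-\varepsilon}$, which gives $m>3N^2z$.

We use $M=3$ positions and let all shifts be $1$. Each set $j$ gets two groups of $m$ tracks. Let $X_j$ and $Y_j$ be their numbers of ones at position $2$. Setting all variables at position $3$ to $1$ harms no test, so we assume that this is done. The following inequalities are then tests, the first at position $1$ and the others at position $2$:
$$\sum_j(X_j+Y_j)\ge Nm,\tag{8}$$
$$X_j+Y_j\le m\qquad\text{for each set }j,\tag{9}$$
$$\sum_{j\ni a}Y_j\le(g_a-1)m\qquad\text{for each blue element }a,\tag{10}$$
$$\sum_{j\ni a}X_j\le0\qquad\text{for each red element }a.\tag{11}$$
Here $g_a$ is the number of sets containing $a$. We list each test (11) once and every other test $N+1$ times.

Given an optimal cover, put $(X_j,Y_j)=(m,0)$ for the chosen sets and $(0,m)$ for the others. This shows that $v_z\le v_0\le v\le N$. An assignment attaining $v_z$ therefore satisfies (8)–(10) up to an additive $z$. From (8) and (9) we get $X_j+Y_j\ge m-Nz$ for all $j$.

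Choose the sets with $X_j>z$. An uncovered blue element $a$ would have
$$\sum_{j\ni a}Y_j\ge g_am-N(N+1)z>(g_a-1)m+z,$$
so all blue elements are covered. Every covered red element violates its test by more than $z$. Hence $v_z=v_0=v$.

We apply the construction of Sec. 4.1 with $R=n_0$ and $n=(n_0+1)n_0$. As $J=O(N^2)$, we have $n_0=O(EN^4)=O(D^2)$, and so $n\le D^5$ for large $N$. By Lemmas 9 and 10, the stall time $T$ of a $\rho$-approximation with $z$ extra locations satisfies
$$GRv\le T\le4\rho\,GRv .$$
Thus $T/(GR)$ approximates $v$ within $4\rho$. Since $\log D=O(\log N)$, for $\rho=2^{\log^{1-\gamma}D}$ and large $N$ we have $4\rho\le2^{\log^{1-\gamma/2}N}$. This implies P $=$ NP. □

For fixed $\varepsilon<1/2$, large $D$ and $n\le D^5$, Theorem 7 gives the factor $O(D^\varepsilon)$ with $D^{1-\varepsilon}$ extra locations. We leave open the gap between this factor and the bound of Theorem 14.
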